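# A Short Proof of the Recovery Guarantees for ℓ₀-Regularized Robust Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm for robust outlier support identification (AROSI) of Liu, Cosman and Rao alternates ℓ₁ regression with the deletion of rows that have large residuals. Their main theorem gives conditions under which it retains all inliers, removes large outliers, has bounded error and finds the outlier support exactly. We prove this theorem from the triangle inequality and one induction. The key is to bound the error on all rows at once, including the deleted ones, so that leverage constants of submatrices are never needed. The argument is self-contained, and its constants are at least as good as the original ones. It also proves the guarantee beyond the breakdown point of the ℓ₁ estimator.**

***Index Terms*—AROSI, ℓ₀ regularization, leverage constants, robust linear regression.**

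## I. Introduction

Consider estimating $x\in\mathbb R^n$ from
$$y=Ax+\mu,\qquad \mu=\eta+e, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has full column rank, $\eta$ is dense noise and $e$ is a sparse vector of outliers. The ℓ₁ estimator minimizes $\|y-Az\|_1$ over $z$. The number of arbitrary outliers that it tolerates, denoted $\boldsymbol m(A)$, is determined by the leverage constants of $A$ [2].

Liu, Cosman and Rao [1] introduced AROSI, which repeatedly applies this estimator to the rows that currently look reliable. Their main result is [1, Th. 6]. It contains their exact recovery theorem [1, Th. 3], and has a companion [1, Th. 7] for more than $\boldsymbol m(A)$ outliers.

Their proof, the only one we know of, treats each iteration as a new regression problem. It first shows how the rank and the leverage constants behave under row deletion. It then applies an inequality of Flores [2] to the remaining submatrix. This controls only the retained rows, so further estimates carry the bound to the deleted rows. The boundedness assertion is deduced from a theorem of Sharon, Wright and Ma [3].

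We work with the original matrix throughout. In the optimality inequality for an ℓ₁ fit, the fitting error has weight $+1$ on an inlier, $-1$ on a retained outlier and $0$ on a deleted row. Deleting outliers can therefore only strengthen the inequality. The usual ℓ₁ error bound survives on *all* $m$ rows, and the assertions of [1, Th. 6] can be read off from it.

The ingredients have clear precedents. Without deletions, our calculation is that of [2, Lemma 1] and [4, Lemma 3.3], which refine [5]; see also [6]. In noiseless sparse recovery, the ordinary null space property is known to remain sufficient when part of the support is given [7], [8]. Wang and Yin [9] bound the error of truncated ℓ₁ minimization on all coordinates, using a truncated null space property. To go beyond $\boldsymbol m(A)$ outliers, we split the deleted entries into a larger and a smaller half. That device comes from the proof of [1, Lemma 1], which credits [9, Th. 3.4]. Our contribution is to use these ideas directly on the full matrix, which makes the submatrix analysis of [1] unnecessary.

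Section II recalls the algorithm, Section III states the guarantees, and Section IV concludes. Appendices A and B contain the entire proof of the main theorem.

*Notation:* Let $M=\{1,\dots,m\}$; complements are taken in $M$. A set subscript selects entries or rows, and $a_i^T$ is row $i$ of $A$. We write
$$E=\operatorname{supp}(e),\quad I=E^c,\quad q=|E|,\quad \nu=\|\eta\|_\infty,\quad e_{\min}=\min_{i\in E}|e_i|,$$
with $\min\emptyset=\infty$. The minimum and maximum of $\|A_Sh\|_2$ over unit vectors $h$ are $\sigma_{\min}(A_S)$ and $\sigma_{\max}(A_S)$. Both are zero if $S=\emptyset$.

## II. Robust Linear Regression via ℓ₀ Regularization

AROSI is a descent method for
$$J(z,f)=\|y-Az-f\|_1+\alpha\|f\|_0. \tag{2}$$
Table I restates it.

**TABLE I. The algorithm of [1]**

> **Input:** $y$, $A$, $\alpha>0$. Set $S_0=M$. For $k=1,2,\dots$:
>
> **Step 1.** Let $x^{(k)}$ minimize $\|(y-Az)_{S_{k-1}}\|_1$. If $k\ge2$ and $x^{(k-1)}$ is a minimizer, take $x^{(k)}=x^{(k-1)}$.
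>
> **Step 2.** Put $r^{(k)}=y-Ax^{(k)}$ and $S_k=\{i:|r_i^{(k)}|\le\alpha\}$. Let $e^{(k)}$ equal $0$ on $S_k$ and $r^{(k)}$ elsewhere.
>
> **Output:** When an iteration leaves $J(x^{(k)},e^{(k)})$ unchanged, return $\tilde x=x^{(k)}$.

*Reprojection Step:* Given a threshold $\tau$, set $\hat E=\{i:|(y-A\tilde x)_i|>\tau\}$. Minimize $\|y-Az-f\|_2$ over $z$ and over $f$ supported in $\hat E$, and let $\hat x$ be the resulting $z$. Since $f$ absorbs the residuals on $\hat E$, the vector $\hat x$ is a least squares fit to the rows in $\hat E^c$.

## III. Theoretical Analysis

We first state the noiseless guarantee. We then give the error bound on which everything rests, followed by the two guarantees for noisy data.

### A. Only Outliers Present

**Definition 1 (from [2]):** For $0\le s\le m$, the leverage constant of order $s$ is
$$c_s=\min_{|F|=s}\ \min_{h\ne0}\frac{\|A_{F^c}h\|_1}{\|Ah\|_1}.$$
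The largest $s$ with $c_s>\frac12$ is denoted $\boldsymbol m(A)$.

Enlarging $F$ cannot increase the ratio. Hence $c_s>\frac12$ for all $s\le\boldsymbol m(A)$, and
$$\|A_Fh\|_1\le(1-c_s)\|Ah\|_1\qquad\text{whenever }|F|\le s. \tag{3}$$
We need nothing else about these constants.

**Theorem 1 ([1, Th. 3]):** Let $\eta=0$ and $q\le\boldsymbol m(A)$. For every $\alpha>0$ and $k\ge1$, we have $x^{(k)}=x$. If $\alpha<e_{\min}$, then also $e^{(k)}=e$.

*Proof:* Theorem 2c) below, with $\eta=0$, gives $x^{(k)}=x$. Thus $r^{(k)}=e$, and Step 2 gives the second claim. ■

### B. Both Dense Noise and Sparse Outliers Present

*1) Recovery Error Bound:* In the following lemma, $T$ is the set of deleted rows and $F$ is a set of rows on which $\mu$ may be arbitrarily large.

**Lemma 1:** Let $s\le\boldsymbol m(A)$ and $T\subseteq F\subseteq M$. Suppose that $|F|\le s$ or, more generally, that $|F|\le s+\lfloor|T|/2\rfloor$. Then every minimizer $z$ of $\|(y-Az)_{T^c}\|_1$ satisfies
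$$\|A(z-x)\|_1\le\frac{\|\mu_{F^c}\|_1}{c_s-\frac12}. \tag{4}$$

See Appendix A for the proof. The left side of (4) includes the rows in $T$, although they play no part in the fit. The main theorem uses only the case $|F|\le s$.

*2) Characterization of AROSI in the Noisy Case:*

**Theorem 2 (main theorem; cf. [1, Th. 6]):** Let $q\le\boldsymbol m(A)$, and put
$$\delta=\frac{\|\eta_I\|_1}{c_q-\frac12},\qquad \delta'=\delta\min\Big\{1,\frac{\sigma_{\max}(A_E)}{\sigma_{\min}(A)}\Big\}.$$
If $\alpha>\nu+\delta$, then for every $k\ge1$:

a) No inlier is deleted: $I\subseteq S_k$.

b) Every $i$ with $|e_i|>\alpha+\nu+\delta'$ is deleted: $i\notin S_k$.

c) $\|A(x^{(k)}-x)\|_1\le\delta$, and consequently $\|x^{(k)}-x\|_2\le\delta/\sigma_{\min}(A)$.

If $\alpha$ lies in the interval $W=\{t:\nu+\delta<t<e_{\min}-\nu-\delta'\}$, then in addition:

d) $\operatorname{supp}(e^{(k)})=E$ for all $k\ge1$, and AROSI stops within three iterations.

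e) Reprojection with any $\tau\in W$ gives $\|\hat x-x\|_2\le\|\eta_I\|_2/\sigma_{\min}(A_I)$.

See Appendix B for the proof.

**Remark 1:** The constants of [1, Th. 6] are
$$C_1=\frac{\sqrt{m-q}\,\|\eta\|_2}{c_q-\frac12},\qquad C_3=\frac{\sigma_{\max}(A_E)}{\sigma_{\min}(A_I)}\,C_1,$$
$$C_2=\max\Big\{C_1,\ \frac{2\sqrt{m-q}\,\|\eta\|_2\,\sigma_{\max}(A_E)}{\sigma_{\min}(A_I)}\Big\}.$$
That theorem has $C_1$ in place of $\delta$. In place of $\delta'$, it has $C_3$ in b) and $C_2$ in $W$. Its part c) asserts that $\|x^{(k)}-x\|_2$ is bounded.

By Cauchy–Schwarz, $\delta'\le\delta\le C_1\le C_2$. Since $\sigma_{\min}(A)\ge\sigma_{\min}(A_I)$, we also have $\delta'\le C_3$. Theorem 2 therefore implies all five parts of the original statement.

The general case of Lemma 1 allows more than $\boldsymbol m(A)$ outliers.

**Theorem 3 (cf. [1, Th. 7]):** Let $G,P\subseteq E$ satisfy $s:=|G|\le\boldsymbol m(A)$ and $q\le s+\lfloor|P|/2\rfloor$. Put $w=\|\mu_{G^c}\|_1/(c_s-\frac12)$, and suppose that
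$$\nu+w<\alpha<\min_{i\in P}|e_i|-\nu-w.$$
Then $I\subseteq S_k\subseteq P^c$ for all $k\ge1$. For all $k\ge2$,
$$\sigma_{\min}(A)\|x^{(k)}-x\|_2\le\|A(x^{(k)}-x)\|_1\le\frac{\|\eta_I\|_1}{c_s-\frac12}.$$

See Appendix C for the proof.

**Remark 2:** In [1, Th. 7], $G$ and $P$ index the $\boldsymbol m(A)$ and the $t$ largest entries of $|e|$, respectively. The lower and upper conditions on $\alpha$ use constants $w_1$ and $w_2$ in place of $w$. Each is the maximum of
$$\frac{\sqrt{m-s}\,\|\eta\|_2+\|e_{E\setminus G}\|_1}{c_s-\frac12}$$
and a second term involving a leverage constant of $A_{P^c}$. The displayed quantity is at least $w$. Thus Theorem 3 implies [1, Th. 7] and shows that both second terms can be dropped.

**Remark 3:** To establish boundedness, [1] uses a different estimate from ours, expressed through the "possibly extreme sets" of [3]. None of the theorems above needs it. For completeness, Appendix D proves that estimate too, together with the comparison in [1, Th. 5].

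## IV. Conclusion

The recovery guarantees for AROSI follow from one fact: deleting outliers does not weaken the ℓ₁ error bound, even on the deleted rows. The bound keeps every inlier in the next fit, and keeping every inlier reproduces the bound. Counting each deleted row as half an outlier extends this induction beyond the breakdown point of the ℓ₁ estimator.

## Appendices

### A. Proof of Lemma 1

Put $u=A(z-x)$, so that $y-Ax=\mu$ and $y-Az=\mu-u$. By the triangle inequality, $|\mu_i-u_i|-|\mu_i|$ is at least $|u_i|-2|\mu_i|$ and also at least $-|u_i|$. Use the first bound on $F^c$ and the second on $F\setminus T$. Since $z$ fits the rows in $T^c$ at least as well as $x$ does,
$$
\begin{aligned}
0&\ge\|u_{F^c}\|_1-2\|\mu_{F^c}\|_1-\|u_{F\setminus T}\|_1\\
&=\|u\|_1-\big(2\|u_F\|_1-\|u_T\|_1\big)-2\|\mu_{F^c}\|_1 .
\end{aligned}
$$
So (4) follows once we know that
$$2\|u_F\|_1-\|u_T\|_1\le2(1-c_s)\|u\|_1. \tag{5}$$
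If $|F|\le s$, this is immediate from (3).

In the general case, let $H$ consist of $\lfloor|T|/2\rfloor$ indices of $T$ at which $|u_i|$ is smallest. Then $2\|u_H\|_1\le\|u_T\|_1$, so the left side of (5) is at most $2\|u_{F\setminus H}\|_1$. Since $|F\setminus H|\le s$, (3) applies again. ■

### B. Proof of Theorem 2

Write $u^{(k)}=A(x^{(k)}-x)$. Since $r^{(k)}=e+\eta-u^{(k)}$,
$$|r_i^{(k)}-e_i|\le\nu+|u_i^{(k)}|\qquad\text{for all }i\in M. \tag{6}$$

a), c) We have $I\subseteq S_0$. If $I\subseteq S_{k-1}$, then Lemma 1 with $T=S_{k-1}^c$, $F=E$ and $s=q$ gives $\|u^{(k)}\|_1\le\delta$. By (6),
$$|r_i^{(k)}|\le\nu+\delta\qquad\text{for }i\in I. \tag{7}$$
Hence $I\subseteq S_k$, which completes the induction. The second bound in c) follows from $\|u^{(k)}\|_2\le\|u^{(k)}\|_1$.

b) For $i\in E$, both $\|u^{(k)}\|_1$ and $\sigma_{\max}(A_E)\|x^{(k)}-x\|_2$ bound $|u_i^{(k)}|$. Thus c) gives $|u_i^{(k)}|\le\delta'$, and (6) gives
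$$|r_i^{(k)}|\ge|e_i|-\nu-\delta'\qquad\text{for }i\in E. \tag{8}$$
This proves b).

d) By (7) and (8), thresholding $|r^{(k)}|$ at any level in $W$ selects exactly $E$. In particular $S_1=S_2=I$, so Step 1 takes $x^{(3)}=x^{(2)}$ and the algorithm stops, if it has not already done so.

e) For the same reason, $\hat E=E$. Therefore $A_I(\hat x-x)$ is the orthogonal projection of $\eta_I$ onto the range of $A_I$, and its Euclidean norm is at most $\|\eta_I\|_2$. Finally, $\sigma_{\min}(A_I)>0$ because $\|A_Ih\|_1\ge c_q\|Ah\|_1>0$ for $h\ne0$. ■

### C. Proof of Theorem 3

Lemma 1 with $T=\emptyset$ and $F=G$ gives $\|u^{(1)}\|_1\le w$.

Suppose that $\|u^{(k)}\|_1\le w$. Then (6) and the conditions on $\alpha$ give $P\subseteq S_k^c\subseteq E$. Lemma 1 therefore applies with $T=S_k^c$ and $F=E$, and yields
$$\|u^{(k+1)}\|_1\le\frac{\|\eta_I\|_1}{c_s-\frac12}\le w.$$
The last inequality holds because $I\subseteq G^c$ and $\mu_I=\eta_I$. All claims follow by induction. ■

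### D. Supplement: The Estimate in Remark 3

For $S\supseteq I$, call $B$ *possibly extreme for $S$* if there are a set $L$ with $B\subseteq L\subseteq S$ and $|L|=m-q$, and a unit vector $v$, such that
$$\|A_Bv\|_2=\sigma_{\min}(A_B),\qquad \|A_{L\setminus B}v\|_1\le\|A_{B\cup(S\setminus L)}v\|_1. \tag{9}$$
This is [1, Def. 2] for $A_S$ with $|S\cap E|$ outliers. When the smallest singular value is repeated, we read that definition as requiring one such $v$.

Let $\kappa(S)$ be the least value of $\sigma_{\min}(A_B)$ over these sets. The error bound below is that of [3], and the comparison is that of [1, Th. 5]. We claim no novelty for either.

**Proposition 1:** Let $S\supseteq I$ and $q\le\boldsymbol m(A)+\lfloor|S^c|/2\rfloor$. Then $\kappa(S)\ge\kappa(M)$ and $\kappa(S)>0$. Every minimizer $z$ of $\|(y-Az)_S\|_1$ satisfies
$$\|z-x\|_2\le\|\eta_I\|_2/\kappa(S).$$

This applies with $S=S_{k-1}$ and $z=x^{(k)}$, for $k\ge1$ in Theorem 2 and for $k\ge2$ in Theorem 3.

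*Proof:* Enlarging $S$ preserves (9), so $\kappa(S)\ge\kappa(M)$. If (9) held with $A_Bv=0$, then $u=Av\ne0$ would satisfy $\|u\|_1\le2\|u_{L^c}\|_1-\|u_{S^c}\|_1$. This contradicts (5) with $s=\boldsymbol m(A)$, since the proof of (5) applies to every $u$ in the range of $A$. Hence $\kappa(S)>0$.

Put $r=y-Az$. The subgradient condition at $z$ provides $\lambda_i\in[-1,1]$, $i\in S$, with $\lambda_ir_i=|r_i|$ and $\sum_{i\in S}\lambda_ia_i=0$. Define
$$N(h)=\{i\in I:|\lambda_i|=1,\ \lambda_ia_i^Th<0\},\qquad g(h)=\|A_{I\setminus N(h)}h\|_2 .$$
Index $i\in I$ contributes $(a_i^Th)^2$ to $g(h)^2$ if $|\lambda_i|<1$, and $\max(0,\lambda_ia_i^Th)^2$ otherwise. So $g$ is continuous and positively homogeneous.

Take $h=z-x$. For $i\in I\setminus N(h)$, we have $r_i\,a_i^Th\ge0$ and $\eta_i=r_i+a_i^Th$, so $|a_i^Th|\le|\eta_i|$. If $v$ minimizes $g$ on the unit sphere, it follows that
$$g(v)\|z-x\|_2\le g(z-x)\le\|\eta_I\|_2 .$$

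It remains to show that $g(v)\ge\kappa(S)$. Put $N=N(v)$ and $B=I\setminus N$. For unit $v'$ near $v$ we have $N(v')\supseteq N$, and therefore
$$\|A_Bv'\|_2\ge g(v')\ge g(v)=\|A_Bv\|_2 .$$
A local minimum of a Rayleigh quotient is global, so $g(v)=\sigma_{\min}(A_B)$. Moreover,
$$\|A_Nv\|_1=-\sum_{i\in N}\lambda_ia_i^Tv=\sum_{i\in S\setminus N}\lambda_ia_i^Tv\le\|A_{S\setminus N}v\|_1 .$$
Thus (9) holds with $L=I$, and $g(v)\ge\kappa(S)$. ■

## References

[1] J. Liu, P. C. Cosman, and B. D. Rao, "Robust linear regression via ℓ₀ regularization," *IEEE Trans. Signal Process.*, vol. 66, no. 3, 2018, doi: 10.1109/TSP.2017.2771720.

[2] S. Flores, "Sharp non-asymptotic performance bounds for ℓ₁ and Huber robust regression estimators," *TEST*, vol. 24, pp. 796–812, 2015.

[3] Y. Sharon, J. Wright, and Y. Ma, "Minimum sum of distances estimator: Robustness and stability," in *Proc. Amer. Control Conf.*, 2009, pp. 524–530.

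[4] S. Flores and L. M. Briceño-Arias, "Regularization of ℓ₁ minimization for dealing with outliers and noise in statistics and signal recovery," arXiv:1310.7637, 2013.

[5] X. He, J. Jurečková, R. Koenker, and S. Portnoy, "Tail behavior of regression estimators and their breakdown points," *Econometrica*, vol. 58, no. 5, pp. 1195–1214, 1990.

[6] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055, 2018.

[7] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," arXiv:1304.2809, 2013.

[8] H. Mansour and R. Saab, "Recovery analysis for weighted ℓ₁-minimization using a null space property," arXiv:1412.1565, 2014.

[9] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imag. Sci.*, vol. 3, no. 3, pp. 462–491, 2010.
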